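# An asymptotically exact firing rate model for fast, sparse oscillations with Gaussian noise and strong inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Populations of Quadratic Integrate-and-Fire (QIF) neurons have an exact firing rate model (FRM) when their noise is Cauchy, whereas for Gaussian noise the known reductions are approximate. We prove that an infinite population of identical inhibitory QIF neurons with Gaussian noise has a one-variable FRM that becomes exact as the inhibition $J$ tends to infinity. The noise amplitude $\sigma$ is taken proportional to $\sigma_c=3\ln J\,(\ln\ln J/\pi\tau)^{3/2}$, where $\tau$ is the synaptic time. Although the network contains no delay, the FRM is Wright's delayed logistic equation. For a fixed ratio $\sigma/\sigma_c>1$, every solution becomes asynchronous, up to a vanishing error. For a fixed ratio below one, every solution with enough initial inhibition stays near a limit cycle at all late times. Its frequency is of order $\ln J$, while single neurons fire asymptotically as Poisson processes of rate $J^{-1+o(1)}$. Such solutions also keep oscillating at any fixed $\sigma>0$ once $J$ is large. The results extend to a class of Lévy noises. For Gaussian noise plus excitatory shot noise whose amplitudes are subexponential, with a regularly varying hazard rate $h\to0$, the boundary between asynchrony and oscillation is $\lim h(x)\ln x=\pi\tau$.

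## I. Introduction

During fast brain rhythms, a typical neuron fires irregularly and skips most cycles. The standard explanation of this *sparse synchronization* combines strong noise with strong delayed inhibition [1]. It is often modeled by a firing rate model (FRM) of the form

$$\tau\dot s(t)=-s(t)+\Phi\big(\eta-Js(t-D)\big),\tag{1}$$

where $\Phi$ is the stationary rate of a neuron and the delay $D$ is a free parameter [2]. Equation (1) is heuristic, so it does not tell us which spiking networks it describes.

For Quadratic Integrate-and-Fire (QIF) neurons with Cauchy heterogeneity, an exact FRM is available [3], and it oscillates without any delay [4]. Clusella and Montbrió [5] showed that the same equations hold for Cauchy noise (see also [6]), and so obtained an exact FRM with sparse synchronization. They noted two limitations. First, no exact reduction is known for Gaussian noise, where existing closures are perturbative [7]. Second, their region of oscillations shrinks as inhibition grows, while in simulations with Gaussian noise it does not. The solvable model thus departs from the Gaussian one in the regime where synchronization is sparsest.

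Here we solve that regime for Gaussian noise and for a class of other Lévy noises. We take the number of neurons to infinity first, and then the inhibition. Near the transition, Eq. (1) becomes exact for a network *without* delays, with $D$ determined by the neuron, and it reduces to Wright's equation. This gives the asymptotic boundary of the oscillations, their waveform and the spike statistics. Within a family of shot noises, it also identifies the amplitude tail at which strong inhibition stops producing a rhythm.

Several ingredients have precedents. Linear response studies found that spike initiation acts as an effective delay [8]. A lag logarithmic in the noise intensity appears in the asymptotic theory of driven Kramers escape [9]. The link between the QIF equation and random Schrödinger operators is classical [10], and for Gaussian noise the lowest eigenstates are localized and have Poisson statistics [11]. Analyses of inhibitory leaky neurons such as [12] assume an explicit delay. Our contribution is a nonlinear response theorem that is uniform over inputs and voltage distributions. This uniformity lets us close the feedback loop for all times.

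## II. Synchronization scenarios at strong inhibition

We consider the network of [5] with identical neurons, threshold and reset at $\pm\infty$, and time in units of the membrane time constant. In the thermodynamic limit, a representative neuron obeys

$$dV=[V^2+I(t)]\,dt+dL(t),\qquad I=\eta-Js,\qquad \tau\,ds=-s\,dt+d\mathcal N(t).\tag{2}$$

Here $L$ is a Lévy process with a nonzero Brownian component, and $\mathcal N(t)$ is the expected number of spikes in $(0,t]$. We take $s(0)\ge0$, and $V(0)$ may have any law independent of $L$. The difference $V-L$ solves a Riccati equation with locally bounded coefficients, so the phase $\arctan(V-L)$ continues through spikes. Solutions exist for all times, and $\mathcal N$ is continuous (Appendix A).

We fix $\eta\in\mathbb R$ and $\tau>0$ and let $J\to\infty$. The noise may depend on $J$. Let $\Phi(I)$ be the inverse mean interspike interval at constant input $I$. The asynchronous state solves $I_*=\eta-Jr_*$, with $r_*=\Phi(I_*)$. We write $I_*=-a^2$ and rescale the noise and the rate as

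$$X(t)=L(t/a)/a,\qquad \varphi(b)=\Phi\big(-a^2(1-b)\big)/a .$$

We call the noise *admissible* if $I_*<0$ and there are a gain $G=G(J)\to\infty$ and a constant $C_0$ such that, for large $J$:

- **(A1)** $\varphi(y/G)/\varphi(0)\to e^y$ for every real $y$.
- **(A2)** $\varphi(0)\ge e^{-C_0G}$, and $\lim_{b\downarrow0}\limsup_J G^{-1}\ln[\varphi(b)/\varphi(0)]=0$.
- **(A3)** For each fixed $\delta>0$, $\mathbb P(\sup_{t\le1}|X(t)|>\delta)\le e^{-c(\delta)G}$, where $c(\delta)>0$ and $c(\delta)\to\infty$ as $\delta\to\infty$.
- **(A4)** The Brownian component of $X$ has variance $v\ge G^{-C_0}$ per unit time, and $a\ge G^{1/4}$.

These conditions involve only the noise and the *stationary* rate. Define

$$D=\frac{\ln G}{2a},\qquad \kappa=G\Big(1+\frac{\eta}{a^2}\Big),\qquad \alpha=\frac{\kappa D}{\tau}\sim\frac{G\ln G}{2a\tau},\tag{3}$$

and suppose that $\alpha\to\alpha_0\in[0,\infty]$. With time in units of $D$, the normalized input and spike count are

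$$y(t)=\frac{G}{a^2}\,[I(Dt)-I_*]=\kappa\Big[1-\frac{s(Dt)}{r_*}\Big],\qquad m(t_1,t_2)=\frac{\mathcal N(Dt_2)-\mathcal N(Dt_1)}{r_*D}.$$

"At late times" means after a time that may depend on $J$ and on the solution. Errors $o(1)$ vanish as $J\to\infty$, uniformly over solutions and late times. In the three theorems, the noise is admissible and $J$ is large.

**Theorem 1 (firing rate model).** *Let $0<\alpha_0<\infty$. There is a constant $C$ such that every solution satisfies, at late times, $|y(t)|\le C$ and, uniformly for $0\le u\le1$,*

$$m(t,t+u)=\int_t^{t+u}e^{y(t'-1)}dt'+o(1),$$

$$y(t+u)-y(t)=\alpha_0\int_t^{t+u}\big[1-e^{y(t'-1)}\big]dt'+o(1).$$

By (A1), the first formula says that the rate is $\Phi(I(t-D))$, as in Eq. (1). The second is Wright's equation,

$$\dot y(t)=\alpha_0\big[1-e^{y(t-1)}\big].\tag{4}$$

We use two known results on Eq. (4), whose proofs are partly computer-assisted.

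- **(W1)** For $0<\alpha_0<\pi/2$, zero is stable and attracts all solutions [13].
- **(W2)** For $\alpha_0>\pi/2$, there is exactly one periodic orbit whose zeros are more than one time unit apart [14]. The attracting annulus of Kaplan and Yorke [15] therefore reduces to this orbit. It is orbitally asymptotically stable and attracts every solution with a strictly negative initial segment.

We call this orbit the Wright cycle and denote its period by $P$.

**Theorem 2 (phase diagram).**

1. *If $0\le\alpha_0<\pi/2$, every solution has $y(t)=o(1)$ at late times.*
2. *If $\pi/2<\alpha_0<\infty$ and $s(0)\ge2r_*$, then at late times $y$ is within $o(1)$, on $[t,t+P]$, of a time translate of the Wright cycle.*
3. *If $\alpha_0=\infty$ and $s(0)\ge2r_*$, then $\limsup_{t\to\infty}y\ge\alpha/25$ and $\liminf_{t\to\infty}y\le-\alpha$.*

**Theorem 3 (sparse and irregular firing).** *Let $0<\alpha_0<\infty$. Then $r_*D\le e^{-cG}$ for some $c>0$. If $\Theta$ is an interspike interval starting at a late time, then $r_*\Theta$ converges to a unit exponential variable, in law and with all moments, uniformly in the starting time.*

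By the Markov property, successive intervals are then asymptotically independent. The spike train is asymptotically Poisson, and its coefficient of variation tends to one.

Appendix B verifies admissibility in the following two cases.

**Corollary 1 (Gaussian noise).** *Let $L=\sigma B$, where $B$ is a standard Brownian motion and $\sigma$ lies between a positive constant and a power of $\ln J$. The noise is admissible, with $G\sim\frac32\ln J$, $r_*=J^{-1+o(1)}$, and*

$$\alpha\sim\frac\pi2\Big(\frac{\sigma_c}{\sigma}\Big)^{2/3},\qquad \sigma_c=3\ln J\,\Big(\frac{\ln\ln J}{\pi\tau}\Big)^{3/2}.\tag{5}$$

*If $\sigma/\sigma_c$ has a limit in $(0,1)$, case 2 of Theorem 2 applies, and the cycle has frequency $1/(PD)\sim3\ln J/(2\alpha_0P\tau)$. If $\sigma$ is fixed, case 3 applies.*

**Corollary 2 (shot noise).** *Let $L$ be independent of $J$ and equal to $\sigma B$, with $\sigma>0$, plus a compound Poisson process with positive amplitudes. Suppose the amplitude tail $\bar F(x)=\exp(-\int_0^xh)$ is subexponential, and $h\to0$ is regularly varying with index in $(-1,0]$. If $h(x)\ln x\to c\in[0,\infty]$, the noise is admissible and $\alpha_0=c/2\tau$.*

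For tails $\exp(-cx/\ln x)$, the transition is therefore at $c=\pi\tau$. It does not depend on $\eta$, on $\sigma$, or on the rate of the shot noise.

## III. Derivation of the firing rate model

The idea is that almost every spike comes from one brief, isolated fluctuation, which brings the neuron within about $1/G$ of its threshold. The input at that moment decides whether the neuron fires. Leaving the threshold then takes the time $D$.

In Secs. III A–C we measure time in units of $1/a$, so one delay lasts $\ell=\frac12\ln G$. The variable $U=V/a$ obeys

$$dU=[U^2-1+b(t)]\,dt+dX,\qquad b(t)=y(t/\ell)/G.\tag{6}$$

For now, $b$ is any deterministic input, and the initial state is independent of the later noise. The arguments of $y$ and $m$ always remain in units of $D$.

### A. Spike counts and quiet noise

Neurons driven by the same noise are ordered: one that starts ahead in phase and receives a larger input stays ahead. Let $N(S)$ count the spikes in an interval $S$. Let $n_e(S)$ be this count for a neuron with constant input $e$, reset at the left end of $S$. Then

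$$\begin{gathered}N(S)\ge n_e(S)\ \text{ if } b\ge e,\qquad N(S)\le1+n_e(S)\ \text{ if } b\le e,\\ \mathbb E\,n_e(S)\le\varphi(e)|S|,\qquad \mathbb P\big(n_e(S)\ge j\big)\le\big(\varphi(e)|S|\big)^j.\end{gathered}\tag{7}$$

The third bound follows by comparison with a stationary neuron, and the fourth by renewal.

For $f\in H_0^1(S)$, set

$$q_e(f)=\int\big[\dot f^2+(1-e)f^2+2Xf\dot f\,\big]dt .$$

The substitution $f=g\,e^{-\int X}$ turns this into a regular Sturm–Liouville form, whose Riccati equation is equivalent to Eq. (6) with $b=e$. By Sturm's theorem, $n_e(S)$ is the largest dimension of a subspace on which $q_e\le0$. In particular, it increases with $S$.

Take functions $\chi_j$, supported in intervals $Q_j$, with $\sum\chi_j^2=1$ and $\sum\dot\chi_j^2\le\rho$. The IMS localization identity [16], $\sum q_e(\chi_jf)=q_e(f)+\int\sum\dot\chi_j^2f^2$, gives

$$n_e(S)\le\sum_{j:\,Q_j\cap S\ne\emptyset}n_{e+\rho}(Q_j).\tag{8}$$

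Fix $\varepsilon\in(0,1/10]$ and put $\delta=\varepsilon/20$. A cell $[k,k+1]$, with $k$ an integer, is *$\delta$-quiet* if $|X(t)-X(k)|\le\delta$ on it. Otherwise it is *$\delta$-loud*. We omit the prefix when it is $\delta$.

On a run of quiet cells, write $X=\bar X+Z$, where $\bar X$ interpolates $X$ linearly between integers. Then $W=U-Z$ satisfies

$$\dot W=(W+Z)^2-1+b+\dot{\bar X},\qquad |Z|\le2\delta,\quad|\dot{\bar X}|\le\delta.$$

Let $|b|\le\delta$. At distance at least $\varepsilon/4$ from $\pm1$, $\dot W$ has the sign of $W^2-1$, and $|\dot W|/(1+W^2)$ is bounded below. Call $|W+1|\le\varepsilon/2$ the *rest zone* and $|W-1|\le\varepsilon/2$ the *threshold zone*. We obtain:

**(Q)** In a quiet run, the rest zone cannot be left and the threshold zone cannot be entered. A neuron outside the threshold zone reaches rest in a time bounded in terms of $\varepsilon$. On the way it spikes once if it starts above the threshold zone, and not at all otherwise.

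The difference $d=U_1-U_2$ of two solutions with inputs $b_1,b_2$ obeys

$$\dot d=(U_1+U_2)\,d+b_1-b_2.\tag{9}$$

The coefficient is within $2\varepsilon$ of $-2$ if both solutions are at rest, and within $2\varepsilon$ of $2$ if both are in the threshold zone.

By (Q), a reset neuron cannot fire before the first loud cell. Hence (A3) gives

$$\varphi(\delta)\le2e^{-c(\delta)G}.\tag{10}$$

Let $T=\lceil(C_0+5)\ln G\rceil$. We say that the neuron *lingers at $k$* if $|U-1|\le1/2$ throughout $[k,k+T]$. If a quiet run starts at $k$ and the neuron does not linger at $k$, it is at rest from $k+2T$ until the run ends.

**Lemma 1.** *For large $J$ and any input,*

$$\mathbb P(\text{the neuron lingers at }k)\le2G^{-2}\,\mathbb E N\big((k,k+T]\big)+e^{-G^2/2}.$$

*Proof.* Let $\mathcal A$ be the lingering event. Let $\theta_x$ add a drift $x$ to the Brownian component during $[k,k+1]$. Put $x_0=G^{-C_0/2-4}$ and $n=\lceil G^2\rceil$, and take $x_0\le x\le nx_0$.

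On $\mathcal A$, Eq. (9) shows that the shifted trajectory exceeds the original one by $d\ge0$, with $\dot d\ge d+d^2+x\mathbf 1_{[k,k+1]}$. It therefore spikes before $k+1+\ln(1+1/x_0)\le k+T$. So every outcome in $\theta_x\mathcal A$ has a spike in $(k,k+T]$, and $\theta_x\mathcal A$ is disjoint from $\mathcal A$. It follows that the events $\theta_{jx_0}\mathcal A$, $1\le j\le n$, are pairwise disjoint.

Let $g$ be the standardized Brownian increment on $[k,k+1]$. By (A4), $x/\sqrt v\le2G^{-2}$. The Cameron–Martin formula gives

$$\mathbb P(\theta_x\mathcal A)=\mathbb E\big[\mathbf 1_{\mathcal A}\,e^{-xg/\sqrt v-x^2/2v}\big]\ge\tfrac12\big[\mathbb P(\mathcal A)-\mathbb P(g>G)\big].$$

Summing over $j$ proves the lemma. ∎

### B. Isolated fluctuations and the emergent delay

We choose three constants independent of $J$:

- By (A2), take $\rho\in(0,\delta/2)$ with $\varphi(2\rho)\le\varphi(0)e^{c(\delta)G/3}$ for large $J$.
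- Take an integer $R$ so large that Eq. (8) holds with intervals $Q_j$ of $R$ cells.
- Take $K$ with $c(K)>C_0+1$.

There is a *kick at $k$* if cell $[k,k+1]$ is loud, all cells in $[k-3T,k]$ and $[k+R,k+R+2T]$ are quiet, and all cells in $[k,k+R]$ are $K$-quiet. Distinct kicks are more than $3T$ apart.

For a kick at $k$ and a constant input $|e|\le\delta$, let $U_e^-$ be the solution with $U_e^-(k-T)=-1$. Let $U_e^+$ be the solution on $[k+R,k+R+2T]$ with final value $1$. It stays in $|W-1|\le\varepsilon/4$. At time $k+R$, the phase of $U_e^-$ increases with $e$, while $U_e^+$ decreases. Define the *critical input*

$$E_k=\inf\big\{e:\ U_e^-\text{ has spiked by }k+R,\ \text{ or }\ U_e^-(k+R)\ge U_e^+(k+R)\big\},$$

with $\inf\emptyset=\infty$. Kicks and their critical inputs depend only on the noise, and they form a stationary sequence.

In the next two lemmas, $A\ge1$ and $\zeta>0$ are fixed, $J$ is large, and $\beta$ is any number in $[1/G,G^{-1/5}]$.

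**Lemma 2.** *Suppose there is a kick at $k$, the neuron is at rest at $k-T$, and $|b|\le A\beta$. Let $b_+$ and $b_-$ be the supremum and infimum of $b$ on $[k-\varepsilon\ell,k+\varepsilon\ell]$, and put $\lambda=\frac12\ln(1/\beta)$. Then, within $(k-T,k+R+2T]$:*

*(a) if $E_k\ge b_++\zeta\beta$, there is no spike;*

*(b) if $E_k\le b_--\zeta\beta$, there is a spike, and the first one occurs in $(k,k+(1+2\varepsilon)\lambda]$;*

*(c) if $E_k\ge-A\beta$, there is no spike before $k+(1-2\varepsilon)\lambda$.*

*Proof.* (a) Take $e=b_++\zeta\beta/2<E_k$, and solve Eq. (9) for $d=U-U_e^-$ on $[k-T,k]$. The initial difference contributes at most $e^{-T}=o(\beta)$ to $d(k)$. Times before $k-\varepsilon\ell$ contribute $O(\beta e^{-\varepsilon\ell})$. The remaining times contribute at most $-c\beta$, with $c>0$. Hence $d(k)<0$.

Since $b<e$ on $[k,k+R]$, the neuron stays behind $U_e^-$. So it has not spiked by $k+R$, and $U(k+R)<U_e^+(k+R)$. While it remains in the threshold zone, $d=U-U_e^+$ satisfies

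$$d(t)e^{-\omega(t)}=d(k+R)+\int_{k+R}^te^{-\omega}(b-e)\,dt',\qquad \omega(t)=\int_{k+R}^t(U+U_e^+)\,dt'.\tag{11}$$

The right side is negative up to $k+\varepsilon\ell$, and by then it is at most $-c\beta$. Later times add only $O(\beta e^{-\varepsilon\ell})$. So the neuron cannot leave the zone upward, and by (Q) it does not spike.

(b) Take $e=b_--\zeta\beta/2>E_k$ and reverse the inequalities. At $k+R$, the neuron has either spiked or satisfies $U\ge U_e^+$. In the latter case, while it is in the threshold zone, Eq. (11) gives $d\ge0$, and $d(t)\ge c\beta e^{(2-2\varepsilon)(t-k-R)}$ for $t\ge k+R+1$. It therefore leaves upward and spikes by $k+\lambda/(1-\varepsilon)+O(1)$. This suffices because $\lambda\ge\ell/5\to\infty$.

(c) Take $e=-2A\beta<E_k$. By Eq. (9), $|U(k)-U_e^-(k)|=O(\beta)$. On $[k,k+R]$ we have $|X-X(k)|\le KR$. So the phase $\arctan(U-X+X(k))$ solves an equation that is uniformly Lipschitz in the phase and the input. The two phases therefore differ by $O(\beta)$ at $k+R$.

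Thus the neuron has not spiked, and $U(k+R)\le U_e^+(k+R)+O(\beta)$. Equation (11) gives $d(t)\le C\beta e^{(2+2\varepsilon)(t-k-R)}$. Leaving the zone upward requires $d\ge\varepsilon/4$, which takes at least $\lambda/(1+\varepsilon)-O(1)$. ∎

We call the first spike in Lemma 2, if there is one, *the spike of the kick*. The next lemma shows that other spikes are negligible.

**Lemma 3.** *There is an integer $M$, independent of $\varepsilon$ and $A$, with $M\ell\ge8T$ and the following property. Let $S=(t_1,t_2]$ have length at most $A\ell$, let $S'=(t_1-M\ell,t_2]$, and let $|b|\le A\beta$ on $S'$. There is an event $\mathcal B$ with*

$$\mathbb E\big[(1+N(S))\mathbf 1_{\mathcal B}\big]\le G^{-1}\big[\varphi(0)+\mathbb EN(S')\big],\tag{12}$$

*outside which the neuron is at rest at $k-T$ for every kick $k\in[t_1-3T,t_2]$, and every spike in $S$ is the spike of such a kick.*

*Proof.* Let $\delta_0=1/200$, the value of $\delta$ for $\varepsilon=1/10$. Choose $n_0$ with $n_0c(\delta_0)>C_0+1$, and $M$ with $M\ell\ge5T(n_0+3)$. Let $\mathcal W$ be the union of the cells contained in $[t_1-M\ell,t_2+3T]$. Define $\mathcal B$ as the union of four events:

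1. Some cell of $\mathcal W$ is $K$-loud, or more than $n_0$ are $\delta_0$-loud.
2. $n_\rho(\mathcal W)\ge2$.
3. Some interval $Q$ of $R$ cells meeting $\mathcal W$ has $n_{2\rho}(Q)\ge1$, and some cell of $\mathcal W$ outside $Q$ is loud.
4. The neuron lingers at some $k$ with $[k,k+T]\subset[t_1-M\ell,t_2]$.

We have $|\mathcal W|=O(\ln G)$. By (A2) and (A3), the first event has probability at most $\varphi(0)e^{-G/2}$. By Eq. (7) and independence, the next two have probabilities at most $(\varphi(\rho)|\mathcal W|)^2$ and $C|\mathcal W|^2\varphi(2\rho)e^{-c(\delta)G}$. Equation (10) and the choice of $\rho$ make both exponentially small in $G$ relative to $\varphi(0)$. Lemma 1 bounds the fourth event.

Finally, $N(S)\le2+(n_\rho(\mathcal W)-1)_+$, and the last term has mean at most $2(\varphi(\rho)|\mathcal W|)^2$. This proves Eq. (12).

Now suppose $\mathcal B$ does not occur. Each kick is preceded by $3T$ quiet cells and there is no lingering, so the neuron is at rest at $k-T$.

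Before $t_1-4T$, $\mathcal W$ contains a run of $4T$ cells that are $\delta_0$-quiet. Reset a second neuron at the start of this run, and give it the input $\rho$. Both neurons are at rest during the second half of the run, with zones defined by $\varepsilon=1/10$. Since $\rho-b\ge\rho/2$, Eq. (9) puts the second neuron ahead by the end. Therefore

$$N\big((t_1-4T,t_2]\big)\le n_\rho(\mathcal W)\le1.$$

Suppose there is a spike at $t\in S$. By Eq. (8), some $Q$ has $n_{2\rho}(Q)\ge1$, so all loud cells of $\mathcal W$ lie in $Q$. Some loud cell starts in $[t-2T-1,t)$, since otherwise the neuron would be at rest at $t$. The first loud cell of $\mathcal W$ is therefore a kick, at some $k\in[t_1-3T,t)$.

We must have $t\le k+R+2T$, again because the neuron would otherwise be at rest at $t$. As this is the only spike in $(k-T,t_2]$, it is the spike of the kick. ∎

When combining Lemmas 2 and 3, we continue the input as a constant after $t_2$, which does not affect $N(S)$. The number of kicks in $[t_1-3T,t_2]$ is bounded, and distinct kicks have distinct spikes. Hence $\mathbb EN(S)$ lies between the expected number of kicks that Lemma 2 forces to fire in $S$ and the expected number it allows to do so. The error is at most a constant times the right side of Eq. (12).

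### C. Mean firing rate

**Proposition 1.** *Let $p(Y)$ be the probability of a kick at $0$ with $GE_0\le Y$. Then, locally uniformly in $Y$,*

$$p(Y)/\varphi(0)\to e^Y.\tag{13}$$

*Moreover, let $0\le t_2-t_1\le1$ in units of $D$, and let $|y|$ and the total variation of $y$ be at most $A$ on $[t_1-M,t_2]$. Then*

$$m(t_1,t_2)=\int_{t_1}^{t_2}e^{y(t-1)}dt+o(1)\big[1+m(t_1-M,t_2)\big],\tag{14}$$

*uniformly over these inputs and over the voltage distribution at time $t_1-M$.*

*Proof.* We use $\beta=1/G$, so that $\lambda=\ell$. Apply the two lemmas to a stationary neuron with input $Y/G$, on an interval of length $\Lambda\ell$. They give

$$p(Y-\zeta)(\Lambda\ell-3T-1)-o(\ell\varphi(0))\le\Lambda\ell\,\varphi(Y/G)\le p(Y+\zeta)(\Lambda\ell+3T+1)+o(\ell\varphi(0)).$$

Let $J\to\infty$, then $\Lambda\to\infty$ and $\zeta\to0$. By (A1) we obtain Eq. (13). The convergence is locally uniform because $p$ is monotone.

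For Eq. (14), take $\zeta=\varepsilon$ and a constant $Y>A+1$, and use Lemma 2 with $Y$ in place of $A$. Let $y_\pm(u)$ be the supremum and infimum of $y$ on $[u-\varepsilon,u+\varepsilon]$. Consider a kick at $k=u\ell$.

- If $-Y\le GE_k\le y_-(u)-\varepsilon$, it fires within $2\varepsilon$ of time $u+1$.
- If $GE_k\ge y_+(u)+\varepsilon$, it does not fire.

By Eq. (13), the expected number of remaining kicks, divided by $r_*D=\ell\varphi(0)$, is at most

$$\frac1\ell\sum_k\Big[e^{-Y}+e^{y_+(k/\ell)+\varepsilon}-e^{y_-(k/\ell)-\varepsilon}\Big]+o(1)\le C(e^{-Y}+\varepsilon)+o(1).$$

Here we used $\ell^{-1}\sum_k(y_+-y_-)\le(2\varepsilon+1/\ell)A$, and $C$ depends only on $A$ and $M$.

Kicks of the first kind contribute a Riemann sum. By the same estimate, it differs from the integral in Eq. (14) by $O(e^{-Y}+\varepsilon)+o(1)$. Since $\varepsilon$ and $Y$ are arbitrary, the result follows. ∎

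### D. Closing the feedback loop

From here on, time is in units of $D$. The synaptic equation reads

$$y(t_2)-y(t_1)=\alpha\Big[\int_{t_1}^{t_2}\Big(1-\frac y\kappa\Big)dt-m(t_1,t_2)\Big].\tag{15}$$

Thus $y$ rises at rate at most $2\alpha$ wherever $y\ge-\kappa$. By (A4), $\alpha=o(\kappa)$. So, for bounded $u\in[0,t]$,

$$y(t-u)\ge y(t)-2\alpha u\qquad\text{whenever } y(t)\ge-\kappa/2.\tag{16}$$

Every solution also satisfies

$$0\le\bar y:=\limsup_{t\to\infty}y(t)\le\kappa.\tag{17}$$

The upper bound holds because $s\ge0$. If $\bar y<0$, Eq. (7) gives $m(t,t+u)\le u+1/(r_*D)$ at late times. Equation (15) would then force $y\to\infty$, a contradiction.

Let $\alpha_0<\infty$. Call a time $t_0\ge M+1$ *$A$-controlled* if $|y|\le A$ on $[t_0-M-1,t_0]$ and $m(t_0-M-1,t_0)\le A$.

**Lemma 4.** *Fix $A$ and $\Lambda$, and let $t_0$ be $A$-controlled. On $[t_0-1,t_0+\Lambda]$, $y$ and $m$ are bounded independently of $J$, and Eq. (14) holds with error $o(1)$. On this interval, $y$ is within $o(1)$ of a solution of Eq. (4). The initial segment of that solution is bounded by $A+1$ and has Lipschitz constant $\alpha_0(1+e^A)$.*

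*Proof.* We have $y\le A+2\alpha\Lambda$ on the interval. Put $A'=1+2\Lambda e^{A+2\alpha_0\Lambda+1}$. Until $m(t_0,t)$ reaches $A'$, Eq. (15) bounds $y$ and its variation. Proposition 1 then gives $m(t_0,t)\le\Lambda e^{A+2\alpha\Lambda}+o(1)<A'$. By continuity, $A'$ is never reached.

So Eq. (14) holds with error $o(1)$, and Eq. (15) becomes

$$y(t)=y(t_0)+\alpha_0\int_{t_0}^t\big[1-e^{y(t'-1)}\big]dt'+o(1).$$

On $[t_0-1,t_0]$, the right side without the error defines the initial segment. Induction over unit intervals completes the proof. ∎

**Lemma 5.** *There is a constant $A_0\ge1$ such that every solution has arbitrarily late $A_0$-controlled times.*

*Proof.* Choose a late $t_0$ with $y(t_0)\ge\bar y-\alpha$ and $y\le\bar y+\alpha$ on the window $[t_0-M-1,t_0]$. On this window, Eqs. (15)–(17) give

$$y\ge\bar y-(2M+3)\alpha,\qquad m\le M+4.$$

It remains to bound $\bar y$. Fix $Y$ with $e^{Y-1}>M+5$, and suppose $y\ge Y$ on the window. Consider a kick with $GE_k\le Y-1$ in the central unit interval of the window. By Lemma 2(b), it fires a neuron that is reset $3T$ cells earlier and has input $Y/G$. By Eq. (7), our neuron fires too.

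Such kicks are mutually exclusive, so Eq. (13) gives $m\ge e^{Y-1}-o(1)$, a contradiction. Hence $\bar y\le Y+(2M+3)\alpha$. ∎

*Proof of Theorem 1.* Solutions of Eq. (4) have $\dot y\le\alpha_0$. So, for $t\ge1$, $y(t)\ge\alpha_0+1$ implies $y(t-1)\ge1$ and $\dot y(t)\le-\alpha_0$. Eventually, therefore, $y\le\alpha_0+1$ and $\dot y\ge-\alpha_0e^{\alpha_0+1}$. The same argument from below then gives $y\ge-1-\alpha_0e^{\alpha_0+1}$. These bounds are reached in a time that is uniform over bounded sets of initial segments.

By Lemma 4, there are thus $A\ge A_0$ and $\Lambda$ such that $t_0+\Lambda$ is $A$-controlled whenever $t_0$ is. We start from Lemma 5 and iterate. Lemma 4 then applies at all later times, with the same constants. ∎

## IV. The model captures fast and sparse oscillations

*Proof of Theorem 2, case 1.* Let $\alpha_0>0$. By Theorem 1, all late times are $A$-controlled for one constant $A$. The initial segments in Lemma 4 lie in a compact set, which is attracted uniformly to zero by (W1). For each $\varepsilon>0$ there is therefore a $\Lambda$ with $|y(t+\Lambda)|\le\varepsilon+o(1)$ at late times.

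Now let $\alpha_0=0$. At a controlled time $t$, Lemma 4 shows that $y$ is constant up to $o(1)$ on $[t-1,t+1]$, and that $m(t,t+1)=e^{y(t)}+o(1)$. By Eq. (15),

$$y(t+1)-y(t)=\alpha\big[1-e^{y(t)}+o(1)\big].$$

Start at a time $t_0$ given by Lemma 5. By induction, $|y(t_0+j)|\le A_0$, and each $t_0+j$ is controlled with constant $A_0+(M+2)(e^{A_0}+1)$. The recursion brings $y$ into an $o(1)$ neighborhood of zero and keeps it there. ∎

*Proof of case 2.* We have $y(0)\le-\kappa$. By Eq. (17), there is a first time $t_0$ at which $y=-1$. By Eq. (16), $t_0>M+1$, and $-1-2\alpha(M+1)\le y\le-1$ on the preceding window. Equation (15) gives $m\le M+2$ there. So $t_0$ is controlled, and the initial segment in Lemma 4 is at most $-1/2$.

Choose $A$ large enough to control $t_0$, and also any time preceded by a long passage near the Wright cycle. Among the segments allowed by Lemma 4, take those that are at most $-1/2$ or lie in a small closed neighborhood of the cycle. By (W2), this compact set is attracted uniformly to the cycle.

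Given a small $\varepsilon>0$, choose $\Lambda$ so that solutions from this set are within $\varepsilon$ of the cycle from time $\Lambda-M-2$ on. By Lemma 4, the segments of $y$ are within $\varepsilon+o(1)$ of the cycle on $[t_0+\Lambda-M-2,t_0+2\Lambda]$. So $t_0+\Lambda$ is again $A$-controlled, with a segment in the same compact set. Iteration covers all later times. Since $\varepsilon$ is arbitrary, Lemma 4 over one period gives the claim. ∎

*Proof of case 3.* Here $y$ is not bounded as $J\to\infty$, so we use Lemmas 2 and 3 directly. Take $\varepsilon=\zeta=1/100$ and $\beta=\alpha/G$. By (A4), $\beta\in[1/G,G^{-1/5}]$, so $1/5\le\lambda/\ell\le1$.

Put $H=2M+4$, and suppose $y\le-H\alpha$ at some time, as it is initially. Shift the time origin so that the next visit to $-2\alpha$ occurs at $t=-2$. This visit exists by Eq. (17). Equations (15) and (16) give $-H\alpha<y\le-2\alpha$ on $[-2-M,-2]$, and $m(-2-M,-2)\le M+1$.

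Let $t_r$ be the next time at which $y=-H\alpha$, or $t_r=2$ if that is earlier. By Eq. (15),

$$y(t)\le\alpha\,[t+o(1)]\ \text{ on }[-2,t_r],\qquad m(-2,t_r)\le H+3.\tag{18}$$

The two lemmas therefore apply with $A=H$, and the error in $m$ is $o(1)$. Fix a large constant $Y$.

*The network is first almost silent.* Consider spikes between $-2$ and $t_s=\min(t_r,1/20)$. By Eq. (13), kicks with $GE_k\le-Y$ contribute at most $(M+3)e^{-Y}+o(1)$ to $m$.

By Lemma 2(c), any other kick that fires by $t_s$ occurs before time $-1/10$. For such a kick, $b_+\le-\beta/20$. Since $E_k>-Y/G$ and $Y/G=o(\beta)$, Lemma 2(a) prevents it from firing.

As $Y$ is arbitrary, $m(-2,t_s)=o(1)$. Hence $y(t)=\alpha[t+o(1)]$ up to $t_s$. In particular, $t_r>1/20$ and $y$ exceeds $\alpha/25$.

*A burst follows.* Suppose $t_r=2$. A kick at a time in $[0.03,0.04]$ has $b_-\ge(0.02-o(1))\beta$. If $GE_k\le Y$, it fires before time $2$, by Lemma 2(b). Equation (13) gives $m(-2,2)\ge e^Y/100-o(1)$, which contradicts Eq. (18) for large $Y$.

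So $y$ returns to $-H\alpha$. Each repetition lasts at least two time units, and the argument applies indefinitely. ∎

*Proof of Theorem 3.* The bound on $r_*D=\ell\varphi(0)$ follows from Eq. (10).

Place a test neuron in any state at a late time $t$, and drive it with the input of the population. Let $m_j$ be its normalized expected count in $(t+j,t+j+1]$. Equation (7) and (A2) give $m_j\le e^{CG}$. For $j\ge M$, Proposition 1 gives

$$m_j\le C+\tfrac12\max_{j-M\le i<j}m_i .$$

After $G^2$ time units, $m_j$ is therefore bounded. By Eq. (14), it then differs by $o(1)$ from the count of the population.

Starting at a reset, divide time into alternating gaps of length $G^2$ and blocks of length $\theta/(r_*D)$, for a small fixed $\theta$. Given the past up to the start of a gap, the expected number of spikes in the following block is $\theta+o(1)$. This follows from the previous paragraph and Eq. (15).

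After one spike, the expected number of further spikes in the block is at most $C\theta$, by Eq. (7) and (A1). So the conditional probability of a spike in the block is $\theta+O(\theta^2)+o(1)$.

The probability of a spike in any given gap is $O(G^2r_*D)=o(1)$. For the first gap this follows from Eq. (7), and for later gaps from the bound on $m_j$.

The probability of no spike up to the end of block $n$ is thus $[1-\theta+O(\theta^2)]^n+o(1)$. Letting $\theta\to0$ with $n\theta$ fixed gives the exponential law. For fixed small $\theta$, the same probability is at most $(1-\theta/2)^n$ for every $n$, which gives convergence of all moments. ∎

Equation (5) can be compared with the FRM of [5] for Cauchy noise of width $\Gamma$. At its fixed point, put $w=\Gamma/\pi r$, so that $Jr=\eta+w^2/4-\pi^2r^2$. The characteristic equation is

$$(\tau z+1)\big[(z+w)^2+4\pi^2r^2\big]+2Jr=0.$$

By the Routh–Hurwitz criterion, instability requires $w(1+w\tau)^2\le\tau Jr$. This implies $w\le\tau\eta$, and hence $\Gamma=O(1/J)$. The critical Cauchy width therefore vanishes as inhibition grows, while the critical Gaussian amplitude diverges.

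## V. Conclusions

For admissible noise, strong inhibition and a finite positive $\alpha_0$, the heuristic model (1) is the exact limit of a spiking network. Its delay is the time a neuron takes to leave threshold, and Eq. (3) determines it from the stationary rate. For Gaussian noise, the resulting oscillation has a diverging frequency and a vanishing firing rate, and its spike trains are asymptotically Poisson.

The contrast between Gaussian and Cauchy noise seen in [5] does not require infinite variance. By Corollary 2, shot noise with tail $e^{-x^\gamma}$, $0<\gamma<1$, has all moments and still gives asynchrony at strong inhibition. Adding it at any positive rate removes, for large enough $J$, the large oscillations produced by fixed Gaussian noise.

The results are asymptotic. The limit $J\to\infty$ is taken after the thermodynamic limit, and the iterated logarithm in Eq. (5) suggests slow convergence. At finite $J$ we prove closeness to the cycle at all late times, not exact periodicity. We have not checked admissibility for exponential or bounded shot-noise amplitudes.

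## Appendix A: Existence of solutions

Fix a bounded input and a time $t>0$. Condition on everything except the Brownian endpoint $B(t)$, keeping the Brownian bridge fixed. The endpoint then acts as a constant additional input, and the phase at time $t$ increases strictly with it. So a spike at exactly $t$ has probability zero, and $\mathcal N$ is continuous.

The same observation shows that a reset neuron has a positive probability of spiking within unit time. By comparison, the interspike interval has finite mean. Thus $\Phi$ is positive, increasing and, by dominated convergence, continuous. Hence $I_*$ exists and is unique.

The phase depends continuously on $\int I+L$ in the uniform norm. By Eq. (7) and dominated convergence, $\mathcal N$ therefore depends continuously on $I$ in the weak-* topology of bounded sets. On $[0,t_1]$, the map $s\mapsto I\mapsto\mathcal N\mapsto s$ preserves the weak-* compact convex set

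$$0\le s\le s(0)+[1+\Phi(\eta)t_1]/\tau .$$

The Schauder–Tychonoff theorem gives a solution, which we continue over successive intervals. Our theorems apply to every solution, so uniqueness is not needed.

## Appendix B: Admissible noises

### 1. Gaussian noise

The mean passage time from $-\infty$ to $\infty$ is given by the classical formula [10]

$$\frac1{\Phi(I)}=\frac{\sqrt{2\pi}}{\sigma}\int_0^\infty u^{-1/2}\exp\Big[-\frac{2Iu+u^3/6}{\sigma^2}\Big]du .$$

Thus $\sigma^{-2/3}\Phi$ is a function of $I/\sigma^{4/3}$. If $I_*/\sigma^{4/3}$ were bounded below along a subsequence, we would have $J=(\eta-I_*)/\Phi(I_*)=O(\sigma^{2/3})$, which is false. So $G:=4a^3/\sigma^2\to\infty$. Laplace's method gives, uniformly for $|b|\le1/2$,

$$\varphi(b)\sim\frac{\sqrt{1-b}}{\pi}\exp\Big[-\tfrac23G(1-b)^{3/2}\Big].$$

This proves (A1) and (A2). The process $X$ is Brownian with $v=4/G$, and $a=(G\sigma^2/4)^{1/3}$. These facts give (A3) and (A4).

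The relation $Jr_*=\eta+a^2$ yields $\ln J=\frac23G+\ln a+O(1)$. Hence $G\sim\frac32\ln J$ and $r_*=J^{-1+o(1)}$. Finally, $\alpha\sim(2G/\sigma)^{2/3}\ln G/2\tau$, which is Eq. (5). This proves Corollary 1.

### 2. Shot noise

Let $\nu>0$ be the rate of the jumps. Since $\Phi$ is positive and independent of $J$, we have $a\to\infty$. We first show that

$$\Phi(-a^2)\sim\nu\bar F(2a).\tag{19}$$

In the original units, the form of Sec. III A is $\int(\dot f^2+a^2f^2)\,dt-\int f^2dL$.

For the lower bound, suppose a jump larger than $2a+2$ occurs at $u\in[\varepsilon,1-\varepsilon]$. Take $f=(e^{-a|t-u|}-e^{-a\varepsilon})_+$. The form is at most $-2+o(1)$ plus a centered Gaussian variable of variance $O(1/a)$. A neuron reset at $0$ therefore fires in $(0,1]$ with conditional probability tending to one. Since $h\to0$, Eq. (7) gives $\Phi(-a^2)\ge(1-2\varepsilon-o(1))\nu\bar F(2a)$.

For the upper bound, use Eq. (8) with intervals $Q$ of length $n+1$ that overlap by one unit. We may take $\rho=3$, which replaces $a$ by $a'=\sqrt{a^2-3}$. Let $\Sigma$ be the sum of the jumps in $Q$, and measure $B$ from the left end of $Q$. Since $\sup f^2\le\int|f\dot f|$,

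$$\int(\dot f^2+a'^2f^2)\,dt-\int f^2dL\ \ge\ \Big(2a'-\Sigma-2\sigma\sup_Q|B|\Big)\int|f\dot f|\,dt .$$

A spike therefore requires $\Sigma+2\sigma\sup_Q|B|\ge2a'$. For subexponential amplitudes, $\mathbb P(\Sigma>x)\sim\nu|Q|\bar F(x)$, and adding an independent variable with tail $o(\bar F)$ preserves this relation [17]. By renewal, the expected count in $Q$ is at most $(1+o(1))\nu(n+1)\bar F(2a)$. There is one interval per time $n$, so letting $n\to\infty$ proves Eq. (19).

Let $\gamma-1$ be the index of $h$, and put $G=a\,h(2a)=a^{\gamma+o(1)}$. Equation (19) gives

$$\ln\frac{\varphi(b)}{\varphi(0)}=\int_{2a\sqrt{1-b}}^{2a}h(x)\,dx+o(1),$$

and Karamata's theorem gives $-\ln\bar F(2ax)\sim2x^\gamma G/\gamma$ for fixed $x>0$. Conditions (A1) and (A2) follow.

The probability in (A3) is at most $2\nu\bar F(\delta a/2)+2e^{-\delta^2a^3/8\sigma^2}$ for large $J$. So (A3) holds with $c(\delta)$ proportional to $\delta^\gamma$. Condition (A4) holds because $v=\sigma^2/a^3$ and $G=o(a)$.

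Finally, $\alpha\sim\gamma h(2a)\ln a/2\tau$. If $\gamma<1$, then $c=0$ and $\alpha\to0$. If $\gamma=1$, then $\alpha\to c/2\tau$. This proves Corollary 2.

## References

[1] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[2] A. Roxin, N. Brunel, and D. Hansel, Phys. Rev. Lett. **94**, 238103 (2005).

[3] E. Montbrió, D. Pazó, and A. Roxin, Phys. Rev. X **5**, 021028 (2015).

[4] F. Devalle, A. Roxin, and E. Montbrió, PLoS Comput. Biol. **13**, e1005881 (2017).

[5] P. Clusella and E. Montbrió, *Exact low-dimensional description for fast neural oscillations with low firing rates*, arXiv:2208.05515.

[6] B. Pietras, R. Cestnik, and A. Pikovsky, Phys. Rev. E **107**, 024315 (2023).

[7] D. S. Goldobin, M. di Volo, and A. Torcini, Phys. Rev. Lett. **127**, 038301 (2021).

[8] N. Fourcaud-Trocmé, D. Hansel, C. van Vreeswijk, and N. Brunel, J. Neurosci. **23**, 11628 (2003); C. Geisler, N. Brunel, and X.-J. Wang, J. Neurophysiol. **94**, 4344 (2005).

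[9] V. N. Smelyanskiy, M. I. Dykman, and B. Golding, Phys. Rev. Lett. **82**, 3193 (1999); M. I. Dykman and D. Ryvkine, Phys. Rev. Lett. **94**, 070602 (2005).

[10] H. L. Frisch and S. P. Lloyd, Phys. Rev. **120**, 1175 (1960).

[11] L. Dumaz and C. Labbé, Probab. Theory Relat. Fields **176**, 353 (2020).

[12] C. Rieutord and D. Salort, *Asymptotic dynamics of inhibitory networks for the NNLIF model in the large-delay limit*, arXiv:2606.17611.

[13] J. B. van den Berg and J. Jaquette, *A proof of Wright's conjecture*, J. Differential Equations **264**, 7412 (2018), Theorem 1.5.

[14] J. Jaquette, *A proof of Jones' conjecture*, J. Differential Equations **266**, 3818 (2019), Theorem 1.1.

[15] J. L. Kaplan and J. A. Yorke, *On the stability of a periodic solution of a differential delay equation*, SIAM J. Math. Anal. **6**, 268 (1975).

[16] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators* (Springer, 1987), Ch. 3.

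[17] S. Foss, D. Korshunov, and S. Zachary, *An Introduction to Heavy-Tailed and Subexponential Distributions*, 2nd ed. (Springer, 2013), Ch. 3.
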